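# The Unavoidable Error of Training with Low-precision Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Embedding tables can be trained in half precision by computing each update in full precision and rounding it stochastically. Zhang, Yang and Yuen state an error floor of $\frac{\epsilon}{2}G\|w^*\|$ for this method and attribute it to the representation of the solution. We ask how the floor really depends on the solution, and answer the question for every number format $S$. If the entries of $w^*\in\mathbb R^d$ have distribution $\pi$, the minimax error on convex $G$-Lipschitz objectives is $G\sqrt d\,(\sqrt{V(\pi)}+o(1))$, where $V(\pi)$ is the least $\pi$-average of a *convex* function lying above $\operatorname{dist}(\cdot,S)^2$. The lower bound covers all algorithms that make subexponentially many queries, including those with master weights, and applies even when $w^*$ is exactly representable. It is matched by SGD that stores only the table and rounds with a suitable bias. Unbiased rounding can stay far above it for exponentially many steps. For FP16, a rule that needs no tuning is to round twice in one update out of 2049 and keep the smaller magnitude. Apart from underflow, this gives SGD and Adagrad the floor $G\|w^*\|/2049$ on every convex problem, and the constant is optimal.

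## 1 Introduction

Storing parameters in a short number format is a direct way to reduce the memory used in training. Small updates then vanish under nearest rounding, so stochastic rounding is used instead [Gupta et al., 2015]. On a fixed-point grid with spacing $\Delta$, Li et al. [2017] show that SGD converges up to an error of $\sqrt d\,\Delta G/2$, where $G$ bounds the gradients. This floor is the same wherever the solution lies.

Zhang et al. [2018] store embedding tables in floating point, which avoids tuning a range. Their floor, $\frac{\epsilon}{2}G\|w^*\|$ with $\epsilon=2^{-10}$, is of a different kind: it depends on the solution, and not on the coarser parts of the format that the iterates may visit. They describe it as unavoidable because the solution must be stored in FP16. This explanation suggests that a solution lying in a fine part of the format, or exactly on it, should be cheaper to train. We therefore ask: *which solution-dependent floors can be achieved, and by what rounding?*

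The stated floor itself needs a new proof. The learning rate in their Theorem 1 equals $\frac1\mu\big(\frac{1+\epsilon}{t+1}+\epsilon\big)$, but their equation (62) has $-\epsilon$ in place of $+\epsilon$. With the sign corrected, the argument leaves a further term $\epsilon(1+2\epsilon)G^2/(2\mu)$, which does not vanish with $w^*$.

Our results are as follows.

- Unbiased rounding can remain in a coarse cell of the format for exponentially many steps, although the unique minimizer is $0$ (Proposition 1).
- We introduce *tilted* stochastic rounding. For any convex function $c\ge\operatorname{dist}(\cdot,S)$, it preserves the full-precision rates of SGD and Adagrad and adds only $\sum_i c(w_i^*)\,\mathbb E|g_i|$, where $g$ is the stochastic gradient (Theorem 2). For FP16 this gives the floor stated by Zhang et al., plus an underflow term, without strong convexity.
- We determine the minimax floor, including its constant, for every format and every distribution of the entries of $w^*$ (Theorem 3). Tilted rounding attains it. The same quantity $V(\pi)$ governs Lipschitz and smooth objectives.

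The closest upper bounds are those above and the dimension-free bounds of Li and De Sa [2019], which include floating-point formats. All concern unbiased rounding. We borrow from Li et al. [2017] the observation that the rounding variance is bounded by a multiple of the size of the update. Xia et al. [2022] also bias stochastic rounding, away from zero or along the descent direction, in order to speed up convergence.

Tight floors for particular methods appear in Nikdan et al. [2026] and Xu et al. [2026]. Kim and Park [2026] show that gradient descent with unbiased rounding can need exponential time to reach a representable minimizer of a quadratic on a fixed-point grid. For arbitrary algorithms, exponential query bounds are known in integer convex optimization [Basu et al., 2023]. Like those bounds, ours follows the indistinguishability method of Nemirovski and Yudin [1983]. The variational problem defining $V(\pi)$, its duality, and the word "price" come from Bayesian persuasion [Dworczak and Martini, 2019]. To our knowledge, the tilted rule and the exact dependence of the floor on the solution are new.

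Section 2 presents the rounding rule and its guarantee. Section 3 gives the exact floor, and Section 4 evaluates it in examples. Proofs are in Appendix A.

## 2 Training Low-precision Tables with Tilted Rounding

A *format* is a finite set $S\subset\mathbb R$ with at least two elements. Let $I=[\min S,\max S]$, let $W$ be the length of $I$, and let $\phi(x)=\operatorname{dist}(x,S)$. A *gap* is an interval $[l,r]$ between consecutive elements of $S$. Its midpoint is $m$ and its half-width is $h$. A table is a vector in $S^d$, and all norms are Euclidean.

**The model update procedure.** Each entry is updated by Algorithm 1, whose arithmetic we treat as exact. The *tilt* $\sigma$ may depend on the gap. Setting $\sigma=0$ gives ordinary stochastic rounding.

**Algorithm 1** Update of one entry with tilted stochastic rounding

```
Require: entry w in S, gradient g, learning rate α
z ← the point of I nearest to w − αg
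if z is in S, return z
[l, r] ← the gap containing z;  p ← (z − l)/(r − l)
σ ← the tilt for this gap, a number in [−1, 1]
return r with probability p − σp(1 − p), and l otherwise
```

### 2.1 Trapping under unbiased rounding

Rounding noise increases the distance to the minimizer in proportion to the *current* spacing. In high dimension it can cancel all the progress made by the gradient.

**Proposition 1.** *Let $0\in S$ and let $[l,r]$ be a gap with $l>0$. Suppose entries are rounded independently, with a fixed tilt $\sigma\in[0,h/m)$ on this gap, and put $\gamma=(h/m-\sigma)/2$. There is a convex $G$-Lipschitz function $F$ with*
$$F(0)=0,\qquad F(x)\ge\tfrac{\gamma}{2}G\|x\|,$$
*for which the following holds. Start at $w_0=r\mathbf 1$, and use exact gradients and any deterministic learning rates $\alpha_t\le h\sqrt d/G$. Then $w_0,\dots,w_T\in\{l,r\}^d$ with probability at least $1-Te^{-\gamma^2d/2}$.*

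On this event every iterate, and every average of iterates, has error at least $\frac\gamma2 Gl\sqrt d$. The condition on $\alpha_t$ says that updates are at most half a spacing, which is the regime that stochastic rounding is meant for.

### 2.2 Choosing the tilt

Let $Q$ be the result of rounding $z$. A direct calculation, given in Lemma 5, shows that for every target $u$,
$$\mathbb E(Q-u)^2=(z-u)^2+4hp(1-p)\,\big[h+\sigma(u-m)\big].\tag{1}$$
The cost of rounding is thus an affine function of the target, and the tilt sets its slope. We choose these affine functions to lie below one convex function.

**Definition.** A *price* is a convex function $c:I\to\mathbb R$ with $c\ge\phi$. *Rounding with price $c$* takes as the tilt of each gap a subgradient of $c$ at its midpoint, truncated to $[-1,1]$.

For FP16, a normal gap has $h/|m|\le\epsilon/(2+\epsilon)=1/2049$, and $\phi(x)/|x|$ is largest at its midpoint. A subnormal gap has $h=2^{-25}$. Hence
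$$c(u)=\frac{|u|}{2049}+2^{-25}\tag{2}$$
is a price, with tilt $\operatorname{sign}(m)/2049$. Since $p-\sigma p(1-p)=(1-\sigma)p+\sigma p^2$, the rule has a simple form:

> With probability $1/2049$, perform two independent unbiased roundings and keep the one of smaller magnitude. Otherwise perform one.

Our upper bounds use only the marginal law of each entry, so a single coin can make this choice for the whole table. By Proposition 1, no smaller nonnegative tilt on the gap $[1,1+\epsilon]$ avoids trapping.

### 2.3 Theoretical guarantee

**Theorem 2.** *Let $F$ be convex on $I^d$ with minimizer $w^*$. Suppose the conditional mean of $g_t$ given the past is a subgradient of $F$ at $w_t$, and $\mathbb E\|g_t\|^2\le G^2$. Run Algorithm 1 with price $c$ from any $w_0\in S^d$, and put*
$$\mathcal R_T=\frac1T\sum_{t<T}\mathbb E[F(w_t)-F(w^*)],\qquad P_T=\frac1T\sum_{t<T}\sum_{i}c(w_i^*)\,\mathbb E|g_{t,i}|.$$

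*(a) With a constant learning rate $\alpha$,*
$$\mathcal R_T\le\frac{\|w_0-w^*\|^2}{2\alpha T}+\frac{\alpha G^2}{2}+P_T.$$

*(b) If $F$ is $\mu$-strongly convex and $\alpha_t=1/(\mu(t+1))$,*
$$\mathcal R_T\le\frac{G^2(1+\log T)}{2\mu T}+P_T.$$

*(c) With the Adagrad rates $\alpha_{t,i}=W/(2\sum_{s\le t}g_{s,i}^2)^{1/2}$,*
$$\mathcal R_T\le\frac{\sqrt2\,W}{T}\sum_i\mathbb E\Big(\sum_{t<T}g_{t,i}^2\Big)^{1/2}+P_T.$$

The quantity $\mathcal R_T$ bounds the error of both the averaged iterate and a uniformly chosen iterate. Every term other than $P_T$ is the usual full-precision term. A row of an embedding table contributes to $P_T$ only when it is looked up.

On a uniform grid, the constant price $\Delta/2$ has zero tilt and recovers the floor of Li et al. [2017]. For FP16 with price (2), Cauchy–Schwarz gives
$$P_T\le\frac{G\|w^*\|}{2049}+2^{-25}G\sqrt d.\tag{3}$$

## 3 The Exact Error Floor

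The convexity required of a price may look like a limitation of the method. We now show that every algorithm faces it.

For a probability distribution $\pi$ on $I$, define
$$V(\pi)=\inf\big\{\mathbb E_\pi C:\ C\text{ continuous and convex on }I,\ C\ge\phi^2\big\}.\tag{4}$$
By Lemma 6, this has the dual form
$$V(\pi)=\max\big\{\mathbb E\,\phi(M)^2:\ U\sim\pi,\ \mathbb E[U\mid M]=M\big\}.\tag{5}$$
Taking $M=U$ gives the representation error $\mathbb E_\pi\phi^2$. Other choices pool the values of $U$ into groups whose means are badly represented.

A *$\pi$-problem* is a random pair $(F,w^*)$ in which $w^*$ has independent entries with law $\pi$, and $F:\mathbb R^d\to\mathbb R$ is convex and minimized at $w^*$. An algorithm makes $T$ adaptive queries, receives the value and a subgradient at each, and outputs a point. It may use randomness, unlimited memory and exact arithmetic. We consider two classes.

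- **Low-precision output.** Queries are arbitrary and the output lies in $S^d$. This includes full-precision training followed by quantization.
- **Low-precision queries.** Queries lie in $S^d$ and the output is arbitrary. This includes returning master weights or an average of iterates.

The *minimax error* $\mathcal E$ is the infimum over algorithms in the class of the largest expected error over $\pi$-problems.

**Theorem 3.** *Let $\pi$ be supported on an interval of length $D>0$ with endpoints in $S$. For $d\ge1$ and $T\ge2$, put*
$$B_-=\Big(\sqrt{dV(\pi)}-4D\sqrt{\log(d(T+1))}\Big)_+,\qquad B_+=\sqrt{dV(\pi)}+D\sqrt{d/T}.$$

*(a) For $G$-Lipschitz objectives and low-precision output, $GB_-\le\mathcal E\le GB_+$.*

*(b) If $\pi(S)=1$, the same bounds hold for low-precision queries.*

*(c) For $L$-smooth objectives and low-precision output, $\frac L2B_-^2\le\mathcal E\le\frac L2B_+^2$.*

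*In each case, Algorithm 1 with suitable tilts and a uniformly chosen iterate achieves the upper bound up to an arbitrarily small additive term.*

Thus, as $d,T\to\infty$ with $\log T=o(d)$, the floors are
$$G\sqrt d\,\big(\sqrt{V(\pi)}+o(1)\big)\qquad\text{and}\qquad\tfrac L2\,d\,\big(V(\pi)+o(1)\big).$$
The optimal tilt is $C'(m)/(2\lambda|g|)$, truncated to $[-1,1]$, where $C$ nearly attains (4) and $\lambda$ is a constant. The upper bounds in (a) and (b) also hold with the stochastic gradients of Theorem 2.

The hard objectives in (a) and (c) have other minimizers besides $w^*$. In (b) they can be made strongly convex, so that the representable point $w^*$ is the only minimizer (Appendix A.5).

Knowledge of $\pi$ is unnecessary if the algorithm can compare function values. Write $\pi_{w}$ for the empirical distribution of the entries of $w$.

**Corollary 4.** *For every $\delta>0$ there is an algorithm, with queries and output in $S^d$, whose expected error is at most*
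$$G\sqrt d\,\Big(\sqrt{V(\pi_{w^*})}+\delta\Big)$$
*on every convex $G$-Lipschitz function with a minimizer $w^*\in I^d$. Its number of queries depends only on $S$ and $\delta$.*

## 4 Examples

The numbers below are evaluations of our bounds. We take $d=2^{30}$, about the size of the benchmark table of Zhang et al. [2018].

**The effect of the tilt.** Consider the objective of Proposition 1 for FP16, with $\sigma=0$ and the gap $[1,1+\epsilon]$. Use $T=10^{12}$ and $\alpha=10^{-6}\sqrt d/G$. With probability above $0.98$, unbiased rounding has error above $1.2\cdot10^{-4}G\sqrt d$ throughout. With the same start and learning rate, the rule of Section 2.2 has $\mathcal R_T<1.1\cdot10^{-6}G\sqrt d$.

**The constant for FP16.** If $\pi$ is the point mass at $1+\epsilon/2$, then $G\sqrt{dV(\pi)}=G\|w^*\|/2049$. So the constant in (3) is optimal.

Representability hardly helps. If $\pi$ is uniform on $\{1,1+\epsilon\}$, taking $M$ constant again gives $V(\pi)=\epsilon^2/4$, although storing $w^*$ costs nothing. For $T=10^{12}$, the bounds $B_-$ and $B_+$ then agree to within $0.2\%$.

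**Weights spread over several scales.** Let $b=(1+\epsilon/2)\ln2$, and let $U$ be log-uniform on an interval $[2^jb,2^kb]$ in the normal range, for integers $j<k$. Let $M$ be the mean of the octave $[2^ib,2^{i+1}b)$ containing $U$. Then $M=2^i(1+\epsilon/2)$, so $\phi(M)=M/2049$. Integration gives $\mathbb EM^2=\frac{2}{3\ln2}\mathbb EU^2$. Together with Jensen's inequality, this gives
$$\frac{2}{3\ln 2}\cdot\frac{\mathbb EU^2}{2049^2}\le V(\pi)\le\frac{\mathbb EU^2}{2049^2}.$$

| Quantity | Value |
|---|---|
| Root mean square distance from $U$ to FP16 | $\approx0.44$ |
| Root mean square half-spacing at $U$ | $\approx0.76$ |
| Training floor $\sqrt{V(\pi)}$ | between $0.98$ and $1$ |

Table 1: Errors per entry, in units of $(\mathbb EU^2)^{1/2}/2049$. The floor exceeds even half the spacing at the solution.

**Codebooks.** Let $\pi$ be uniform on $\{-1,1\}$, and let $S$ be a symmetric format with $N$ points whose range contains $[-1,1]$. For every $x\in[0,1]$, a uniform choice of $M\in\{-x,x\}$ is feasible in (5). Hence
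$$\sqrt{V(\pi)}=\max_{[-1,1]}\phi\ge 1/N.$$
The floor is set by the worst-covered point between the two clusters, however many code points are placed near the clusters themselves.

## 5 Conclusions and Future Work

The worst-case error of low-precision training depends on the solution through convex majorants of the squared distance to the format. A biased rounding rule attains this error without master weights. In floating point, a floor proportional to $\epsilon G\|w^*\|$ is achievable, and it remains unavoidable for some exactly representable solutions.

Our hard objectives couple all entries, so objectives with sparse structure may admit smaller floors. For smooth objectives we assume exact gradients. We also assume exact Adagrad accumulators and exact Bernoulli draws. The FP16 tilt changes probabilities by less than $2^{-13}$, so our guarantee does not cover the 8-bit generator of Zhang et al. Whether the tilt helps on real recommendation models is untested.

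## A Proofs

### A.1 Cost of One Rounding

**Lemma 5.** *Let $w\in S$, and let $Q$ be the output of Algorithm 1 with price $c$. For every $u\in I$,*
$$g\,(w-u)\le\frac{(w-u)^2-\mathbb E(Q-u)^2}{2\alpha}+\frac\alpha2g^2+|g|\,c(u).\tag{6}$$

*Proof.* We first show that on every gap,
$$h+\sigma(u-m)\le c(u).\tag{7}$$

**Case 1: the subgradient lies in $[-1,1]$.** Then $c(u)\ge c(m)+\sigma(u-m)$, and $c(m)\ge\phi(m)=h$.

**Case 2: the subgradient exceeds $1$.** Then $\sigma=1$. For $u\ge m$, the subgradient inequality still gives (7). For $u<m$, we have $h+u-m=u-l\le\phi(u)\le c(u)$. A subgradient below $-1$ is treated symmetrically.

Since $w,u\in I$, the clipped value $z$ satisfies
$$|z-u|\le|w-\alpha g-u|,\qquad\phi(z)\le|z-w|\le\alpha|g|.$$

Suppose $z\notin S$. Unbiased rounding has $\mathbb E(Q-u)^2=(z-u)^2+4h^2p(1-p)$. The tilt changes this by
$$-\sigma p(1-p)\big[(r-u)^2-(l-u)^2\big]=4hp(1-p)\,\sigma(u-m),$$
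which proves (1). Also $2hp(1-p)\le2h\min(p,1-p)=\phi(z)$. By (7) and $c\ge0$,
$$\mathbb E(Q-u)^2\le(w-\alpha g-u)^2+2\alpha|g|\,c(u).$$
This also holds when $z\in S$, since then $Q=z$. Expanding the square gives (6). ∎

### A.2 Proof of Theorem 2

Apply (6) to each entry with $u=w_i^*$, conditionally on the past and on $g_t$. Under this conditioning $1/\alpha_{t,i}$ is known, and in every case it is integrable. With $e_{t,i}=(w_{t,i}-w_i^*)^2\le W^2$, we get
$$\sum_{t<T}\mathbb E\langle g_t,w_t-w^*\rangle\le\mathbb E\sum_{t<T}\sum_i\Big[\frac{e_{t,i}-e_{t+1,i}}{2\alpha_{t,i}}+\frac{\alpha_{t,i}}2g_{t,i}^2\Big]+TP_T.\tag{8}$$
For Adagrad, an entry is left unchanged until its first nonzero gradient, and those terms are omitted. By convexity, the left side is at least $T\mathcal R_T$.

For (a), the first sum telescopes.

For (b), let $e_t=\mathbb E\|w_t-w^*\|^2$. Strong convexity adds $\frac\mu2\sum_te_t$ to the lower bound on the left side. Moving this to the right leaves
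$$\frac\mu2\sum_{t<T}\big(te_t-(t+1)e_{t+1}\big)\le0.$$
Finally, $\sum_{t<T}\alpha_t\le(1+\log T)/\mu$.

For (c), we follow Duchi et al. [2011]. Put $A_{t,i}=\sum_{s\le t}g_{s,i}^2$. Since $1/\alpha_{t,i}$ is nondecreasing, summation by parts bounds the first sum for entry $i$ by $W\sqrt{A_{T-1,i}/2}$. The second sum has the same bound, because
$$g_{t,i}^2/\sqrt{A_{t,i}}\le2\big(\sqrt{A_{t,i}}-\sqrt{A_{t-1,i}}\big).\qquad∎$$

### A.3 Proof of Proposition 1

Let $A=\{s\in\{-1,1\}^d:\sum_is_i\ge-(\sigma+\gamma)d\}$, and define
$$F(x)=G\max\Big\{\frac\gamma2\|x\|,\ \max_{s\in A}\frac{\langle s,x-m\mathbf 1\rangle-(\sigma+\gamma)md}{\sqrt d}\Big\}.$$
This function is convex and $G$-Lipschitz. By the definition of $A$, every affine piece is nonpositive at $0$, so $F(0)=0$.

Consider $x=m\mathbf 1+hs$ with $s\in A$. The piece indexed by $s$ is strictly the largest affine piece. Since $h=(\sigma+2\gamma)m$, its value is $G\gamma m\sqrt d$. This exceeds $\frac\gamma2G\|x\|$ because $m>r/2$. Hence $\nabla F(x)=Gs/\sqrt d$.

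Put $p_t=\alpha_tG/(2h\sqrt d)\le\frac12$ and $\sigma_t=\sigma(1-p_t)$. From such a point, Algorithm 1 independently flips each sign $-1$ with probability $p_t(1-\sigma_t)$, and each sign $+1$ with probability $p_t(1+\sigma_t)$.

Let $s_t$ be the chain that always uses these transitions, started at $\mathbf 1$. Its entries are independent, and
$$\mathbb Es_{t+1,i}=(1-2p_t)\,\mathbb Es_{t,i}-2p_t\sigma_t.$$
By induction $\mathbb Es_{t,i}\ge-\sigma$. Hoeffding's inequality gives $\Pr(s_t\notin A)\le e^{-\gamma^2d/2}$. The iterates can be coupled to equal $m\mathbf 1+hs_t$ up to and including the first exit from $A$. A union bound over $t<T$ completes the proof. ∎

### A.4 Duality

The following is a case of the duality in Dworczak and Martini [2019]. We include a short proof. It uses the theorem of Strassen [1965]: if distributions $\nu,\pi$ on $I$ satisfy $\mathbb E_\nu C\le\mathbb E_\pi C$ for all continuous convex $C$, then there are $M\sim\nu$ and $U\sim\pi$ with $\mathbb E[U\mid M]=M$.

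**Lemma 6.** *The quantities (4) and (5) are equal, and the maximum in (5) is attained.*

*Proof.* For feasible $C$ and $(M,U)$, Jensen's inequality gives $\mathbb E\phi(M)^2\le\mathbb EC(M)\le\mathbb EC(U)$.

Conversely, for continuous $f$ on $I$, let $q(f)$ be the infimum of $\mathbb E_\pi C$ over continuous convex $C\ge f$. The functional $q$ is finite and sublinear. By Hahn–Banach, there is a linear functional $\nu\le q$ with $\nu(\phi^2)=q(\phi^2)$.

If $f\le0$ then $\nu(f)\le0$. Also $\nu(1)\le1$ and $\nu(-1)\le-1$. So $\nu$ is a probability measure. For continuous convex $C$ we have $\nu(C)\le\mathbb E_\pi C$, and Strassen's theorem gives the required pair. ∎

### A.5 Proof of Theorem 3

Write $V=V(\pi)$, and let $J$ be the interval in the statement.

**Upper bounds.** Restrict the format to $S\cap J$. This changes neither $\phi$ on $J$ nor, by (5), the value $V$. Fix $C$ feasible in (4), and $\lambda>0$. For an entry with gradient $g\ne0$, use
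$$c_g(u)=\frac{\lambda|g|}{2}+\frac{C(u)}{2\lambda|g|}.$$
This function is convex and at least $\sqrt{C(u)}\ge\phi(u)$, so it is a price. Entries with $g=0$ are unchanged. Summing (6) with a constant learning rate gives, for each fixed $(F,w^*)$,
$$\frac1T\sum_{t<T}\mathbb E\langle g_t,w_t-w^*\rangle\le\frac{dD^2}{2\alpha T}+\frac{\alpha+\lambda}{2T}\sum_{t<T}\mathbb E\|g_t\|^2+\frac1{2\lambda}\sum_iC(w_i^*).\tag{9}$$

Choose $C$ with $\mathbb E_\pi C$ positive and arbitrarily close to $V$. Put $b_1=D\sqrt{d/T}$ and $b_2=\sqrt{d\,\mathbb E_\pi C}$, and average (9) over the problem.

In the Lipschitz case, take $\alpha=b_1/G$ and $\lambda=b_2/G$. The expected error is then at most $G(b_1+b_2)$.

In the smooth case we use [Nesterov, 2004, Theorem 2.1.5]:
$$\langle\nabla F(w),w-w^*\rangle\ge F(w)-F(w^*)+\frac{\|\nabla F(w)\|^2}{2L}.$$
Take $\alpha=b_1/(L(b_1+b_2))$ and $\lambda=b_2/(L(b_1+b_2))$. Then $\alpha+\lambda=1/L$, so the gradient terms cancel. What remains is $\frac L2(b_1+b_2)^2$.

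**The hard objectives.** Assume $V>0$, since otherwise there is nothing to prove. Draw $d$ independent copies $(M_i,U_i)$ of an optimal pair in (5). From now on $M,U\in J^d$ denote the resulting vectors. Set $w^*=U$ and
$$a=U-M,\qquad R=\operatorname{dist}(M,S^d),\qquad\rho=D\sqrt{\log(d(T+1))}\ge D.$$
Let $K$ be the convex hull of the point $U$ and the closed ball of radius $\rho$ about $M$. Call a point $x$ *blind* if $x=M$ or
$$|\langle x-M,a\rangle|<\rho\|x-M\|.$$

*Step 1: near a blind point, $\operatorname{dist}(\cdot,K)=(\|\cdot-M\|-\rho)_+$.*

The inequality $\le$ holds everywhere because $K$ contains the ball. Let $x\ne M$ be blind, and put $e=(x-M)/\|x-M\|$. The half-space $\{y:\langle e,y-M\rangle\le\rho\}$ contains the ball and $U$, and hence $K$. This gives the reverse inequality at $x$. The blind points other than $M$ form an open set, and both functions vanish near $M$.

*Step 2: given $M$, any $T+1$ points determined by $M$ are all blind with probability at least $1-d^{-2}$.*

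Given $M$, the entries of $a$ are independent and centered, and each lies in an interval of length $D$. By Hoeffding's inequality, a fixed point fails to be blind with probability at most
$$2e^{-2\rho^2/D^2}=\frac{2}{d^2(T+1)^2}.$$
A union bound gives the claim.

*Step 3: $(1-d^{-2})\,\mathbb E(R-3\rho)_+\ge B_-$.*

We have $R^2=\sum_i\phi(M_i)^2$, and $\phi\le D/2$ on $J$. Thus $\mathbb ER^2=dV$ and $\operatorname{Var}(R^2)\le dVD^2/4$. It follows that
$$\mathbb E\big|R-\sqrt{dV}\big|\le\frac{\mathbb E|R^2-dV|}{\sqrt{dV}}\le\frac D2.$$
Also $d^{-2}R\le D/2$. The left side of the claim is therefore nonnegative and at least $\sqrt{dV}-D-3\rho\ge\sqrt{dV}-4\rho$.

**Lower bounds in (a) and (c).** For (a), take
$$F=G\operatorname{dist}(\cdot,K),\qquad F_0=G(\|\cdot-M\|-\rho)_+.$$
The function $F$ is convex, $G$-Lipschitz and minimized at $U$. Let the oracle return the subgradient of least norm, which depends only on the function near the query.

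Fix the algorithm's random seed and run it on $F_0$. Its queries and output are determined by $M$. Let $\mathcal B$ be the event that they are all blind. On $\mathcal B$, Step 1 and induction show that the run on $F$ is identical. The output $x$ lies in $S^d$, so $\|x-M\|\ge R$ and $\operatorname{dist}(x,K)\ge(R-\rho)_+$.

By Steps 2 and 3, the output of the run on $F$ satisfies $\mathbb E\operatorname{dist}(x,K)\ge B_-$. Averaging over the seed proves (a).

For (c), take $F=\frac L2\operatorname{dist}(\cdot,K)^2$, which is convex and $L$-smooth, and $F_0=\frac L2(\|\cdot-M\|-\rho)_+^2$. The same argument gives $\mathbb E\operatorname{dist}(x,K)\ge B_-$, and Jensen's inequality proves (c).

**Lower bound in (b).** Now $U\in S^d$, so $\|a\|\ge R$. If $R\le3\rho$, set $\psi=0$; in this case we use only that the error is nonnegative. Otherwise set
$$\psi(x)=(R-2\rho)\Big(1-\frac{\langle x-M,a\rangle}{\|a\|^2}\Big).$$
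The function $\psi$ is affine and $1$-Lipschitz, and $\psi(U)=0$. Thus
$$F=G\max\{\operatorname{dist}(\cdot,K),\psi\}$$
is convex, $G$-Lipschitz and minimized at $U$, with $F(U)=0$.

Suppose $R>3\rho$, and put $\theta=(R-2\rho)\rho/R^2<\rho/R$. For a blind point $x$ with $y=\|x-M\|$,
$$|\psi(x)-(R-2\rho)|\le\theta y.\tag{10}$$
If also $x\in S^d$, then $y\ge R$, and
$$(y-\rho)-\psi(x)\ge(1-\theta)y-R+\rho\ge\rho-\theta R=\frac{2\rho^2}{R}>0.\tag{11}$$
So $F$ agrees with the function $F_0$ from (a) near every blind point of $S^d$. The two runs again agree on $\mathcal B$.

On $\mathcal B$ the output $x$ is blind. If $y\ge R$, then $\operatorname{dist}(x,K)\ge R-\rho$. If $y<R$, then (10) gives $\psi(x)\ge R-3\rho$. In both cases $F(x)\ge G(R-3\rho)$, and Steps 2 and 3 prove (b). ∎

**Strongly convex version of (b).** Use instead
$$\max\Big\{G\operatorname{dist}(x,K)+\tfrac\mu2\big(\|x-M\|^2-dD^2\big),\ \ G\psi(x)_++\tfrac\mu2\|x-U\|^2\Big\}.$$
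This function is $\mu$-strongly convex, with unique minimizer $U$ and minimum $0$. On $I^d$ the two added terms differ by at most $\mu dW^2$. If $\mu\le G\rho^2/(\sqrt d\,W)^3$ and $R>3\rho$, then by (11) the first branch is still strictly larger at blind queries. Near those queries it depends only on $M$, so the proof applies. The Lipschitz constant on $I^d$ rises by at most $\mu\sqrt d\,W$, and the lower bound falls by at most $\mu dD^2/2$.

### A.6 Proof of Corollary 4

The function $\phi^2$ is $W$-Lipschitz on $I$. Any $C$ in (4) can therefore be replaced by
$$x\mapsto\min_{y\in I}\big(C(y)+W|x-y|\big),$$
which is convex, $W$-Lipschitz, and lies between $\phi^2$ and $C$. The constant $W^2/4$ is feasible, so we may also require $C\le2W^2$. By Arzelà–Ascoli, there is a finite list of feasible functions $C_j$ with
$$\min_j\mathbb E_\pi C_j\le V(\pi)+\delta^2/8\qquad\text{for every }\pi.$$

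Let $v$ range over the positive multiples of $\delta^2/8$ up to $(W^2+\delta^2)/4$. For each pair $(C_j,v)$, run the method of (9) on $I$ with
$$T_0=\lceil4W^2/\delta^2\rceil\text{ steps},\qquad\alpha=\frac{W\sqrt{d/T_0}}{G},\qquad\lambda=\frac{\sqrt{dv}}{G}.$$
Return the query with the smallest function value over all runs.

Some pair satisfies $\mathbb E_{\pi_{w^*}}C_j\le v\le V(\pi_{w^*})+\delta^2/4$. By (9), the expected average error of that run is at most
$$G\sqrt d\,(\sqrt v+\delta/2)\le G\sqrt d\,\Big(\sqrt{V(\pi_{w^*})}+\delta\Big).$$
The returned point is at least as good as that average. ∎
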